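# Consensus of Dissenting Swarms: Decentralized Consensus-Based Optimization of Heterogeneous Objectives with Kernel Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the global minimization, over a box in $\mathbb R^d$, of the average of $N$ continuous non-convex functions. Each function is accessible at only one node of a connected network, through a zeroth-order oracle. We introduce a decentralized variant of Consensus-Based Optimization (CBO) in which every node adds to its objective a multiplier from a reproducing kernel Hilbert space. Nodes exchange only consensus points. With a Gaussian kernel, enough local work and a sufficiently accurate oracle, the method reaches any accuracy in expectation, with no similarity assumption on the objectives.

Suppose that the objectives can be aligned up to $\varepsilon$ by corrections of kernel norm at most $B$, where $B\ge\varepsilon$. This holds, for instance, if they lie within $B$ of their average in that norm. With a tree-based exchange, an expected optimality gap of $5\varepsilon$ then takes $O(B/\varepsilon)$ synchronizations and $\tilde O(B^2/\varepsilon^2)$ points per link, on every connected network and in every dimension. For Lipschitz objectives this amounts to $\tilde O(dB^2/\varepsilon^2)$ bits. Conversely, for the Gaussian kernel of unit bandwidth, large $d$ and $230\le B/\varepsilon\le e^{d/64}$, every protocol for this class must send $\Omega(dB^2/\varepsilon^2)$ bits across any bisection.

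If the minimizer is unique, interior and nondegenerate, a zero-temperature version with exact evaluations and increasingly many local steps converges to it almost surely, for swarms of any fixed size. The local work in our guarantees is exponential in $d$.

## 1 Introduction

Consensus-based optimization is a derivative-free method in which a swarm of agents drifts towards a consensus point, formed with Gibbs weights, while noise makes the agents explore. It was introduced in [18], equipped with anisotropic noise in [9], and shown to converge globally in [12]. Later work treats noisy evaluations [6] and non-vanishing exploration noise [11].

Bellavia, Fornasier, Malaspina and Roith [5] recently distributed CBO over a network. Each node evolves its own swarm, and a tracking variable follows the average of the local consensus points. They prove consensus formation and, under a hitting-probability assumption, convergence in expectation. A central motivation is learning from locally held data, with consensus vectors as the only messages. Their analysis, however, concerns one objective common to all nodes, and their federated experiment splits the data i.i.d. When the data differ between nodes, node $i$ sees its own function $f_i$, and the target is $F=\frac1N\sum_if_i$, which no node can evaluate. FedCBO [8] allows different objectives, but seeks one model per cluster rather than a minimizer of $F$.

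Averaging is the wrong mechanism for this problem. On $[-1,1]$, let $w_z(x)=\max\{0,1-10|x-z|\}$ and
$$f_1=-3w_{-1}-2w_{1/2},\qquad f_2=-3w_{1}-2w_{1/2}.$$
The minimizer of $F$ is $1/2$. If both swarms solve their own problems, the average of their consensus points is $0$, a global *maximizer* of $F$. The linear multipliers of convex decentralized optimization do not repair this. Since $f_2(1/2)>\frac34f_2(1)+\frac14f_2(-1)$, no linear perturbation of $f_2$ is minimized at $1/2$.

In this paper we move the consensus step to the feature space of a kernel. Each node raises its objective near its own past consensus points and lowers it near those it receives. The resulting multiplier is a nonlinear function, but it is determined by the exchanged points. We measure heterogeneity by the kernel norm $B$ of corrections that align the local objectives up to $\varepsilon$ (Definition 2.4), and prove three results.

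1. Given enough local work and a sufficiently accurate oracle, the method reaches an expected optimality gap of $5\varepsilon$. With a tree-based exchange and $B\ge\varepsilon$, it uses $O(B/\varepsilon)$ synchronizations and $\tilde O(B^2/\varepsilon^2)$ points per link (Theorem 2.12). These counts depend on the objectives only through $B$. For a Gaussian kernel, $B$ is finite for all continuous objectives and all $\varepsilon>0$.
2. For a Gaussian kernel and a unique nondegenerate interior minimizer, the consensus points converge almost surely to the exact minimizer. This uses swarms of any fixed size at zero temperature, independent exploration noise, exact evaluations and increasingly many local steps (Theorem 2.14).
3. For the Gaussian kernel of unit bandwidth, large $d$ and $230\le B/\varepsilon\le e^{d/64}$, every protocol needs $\Omega(dB^2/\varepsilon^2)$ bits across a bisection (Theorem 3.2). In this range, on rings and paths with an even number of nodes, our load per link is optimal up to logarithmic factors for Lipschitz objectives.

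Thus, when $B/\varepsilon$ is moderate, the curse of dimensionality affects only the local computation, where it is unavoidable [16].

Several ingredients have precedents. Kernel prices and their subgradient adjustment were developed for auctions by Lahaie [13] and by Abernethy, Lahaie and Telgarsky [1]. Nisan and Segal [17] connected prices with communication. Our alignment condition resembles the margin conditions of distributed learning [3]. The predictor and inner loop of our scheme adapt primal-dual splitting [10] and sliding [14, 15]. Distributed annealing [22] also reaches global minimizers of sums, asymptotically and using gradients. Bit lower bounds for distributed optimization are studied in [2]. Ours rests on a search version of lopsided set disjointness [19], which we prove with a direct-sum argument from [4] and a discrepancy argument in the spirit of [7].

**Organisation of the paper.** Section 2 states the assumptions and defines the method. Section 2.1 analyses the multipliers and the local swarms. Sections 2.2 and 2.3 prove convergence in expectation and almost surely. Section 3 contains the lower bound.

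### 1.1 Notation

On $\mathbb R^d$, $\|\cdot\|$ is the Euclidean norm and $\odot$ is the componentwise product. We write $\mathbf 1$ for the all-ones vector in $\mathbb R^N$ and $J=\frac1N\mathbf 1\mathbf 1^\top$. For a Hilbert space $\mathcal H$, the space $\mathcal H^N$ carries the inner product $\langle u,v\rangle=\sum_i\langle u^i,v^i\rangle_{\mathcal H}$, and $N\times N$ matrices act on it blockwise. Dropping a node index means collecting all nodes. For a positive semidefinite matrix $L$ with pseudoinverse $L^+$, we put $\|u\|_{L^+}^2=\langle u,L^+u\rangle$. Constants in $O(\cdot)$ are absolute unless stated otherwise. The logarithms hidden by $\tilde O$ are displayed in Theorem 2.12.

## 2 Decentralized CBO with heterogeneous objectives

Let $N\ge2$ and $\mathcal D=[-1,1]^d$. We consider
$$F^*=\min_{x\in\mathcal D}F(x),\qquad F=\frac1N\sum_{i=1}^Nf_i.$$
The following three assumptions hold throughout this section.

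**Assumption 2.1.** Each $f_i:\mathcal D\to\mathbb R$ is continuous. Node $i$ can sample a possibly biased estimator $\hat f_i(x,\omega)$, independently at every call, with $\mathbb E|\hat f_i(x,\omega)-f_i(x)|^2\le\sigma_f^2$.

**Assumption 2.2.** The network $\mathcal G$ is undirected and connected, with diameter $D_{\mathcal G}$. The mixing matrix $W$ is symmetric and doubly stochastic, and its off-diagonal entries are positive exactly on the edges. Its second largest eigenvalue is denoted by $\gamma_2<1$.

**Assumption 2.3.** All nodes know a positive semidefinite kernel $K$ on $\mathcal D$, with reproducing kernel Hilbert space $\mathcal H$. For some $h>0$, the feature map $\Phi(x)=K(\cdot,x)$ satisfies
$$\|\Phi(x)\|_{\mathcal H}\le1,\qquad \|\Phi(x)-\Phi(x')\|_{\mathcal H}\le\|x-x'\|/h.$$

Recall that $u(x)=\langle u,\Phi(x)\rangle_{\mathcal H}$ for $u\in\mathcal H$. The Gaussian kernel $K(x,x')=\exp(-\|x-x'\|^2/(2h^2))$ satisfies Assumption 2.3.

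**Definition 2.4.** The objectives are *$(B,\varepsilon)$-aligned* if there are $y\in\mathcal D$ and $q\in\mathcal H^N$, with $\sum_iq^i=0$ and $\|q\|^2\le NB^2$, such that
$$(f_i+q^i)(x)-(f_i+q^i)(y)\ge\tfrac12\big(F(x)-F^*\big)-\varepsilon\qquad\text{for all }i\text{ and }x\in\mathcal D.\tag{1}$$

The method knows neither $q$ nor $y$. The definition places no restriction on the shape of $F$: identical objectives are $(0,0)$-aligned.

We call the problem *nondegenerate* if $F$ has a unique minimizer $x^*$, this point is interior to $\mathcal D$, each $f_i$ is twice differentiable at $x^*$, and $\nabla^2F(x^*)$ is positive definite. By compactness there is then $\mu>0$ with
$$F(x)-F^*\ge\mu\|x-x^*\|^2\qquad\text{on }\mathcal D.\tag{2}$$

**Lemma 2.5.**

(i) If $f_i-F\in\mathcal H$ and $\frac1N\sum_i\|f_i-F\|_{\mathcal H}^2\le B^2$, the objectives are $(B,0)$-aligned.

(ii) If $K$ is Gaussian, then for every $\varepsilon>0$ they are $(B,\varepsilon)$-aligned for some finite $B$.

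(iii) If $K$ is Gaussian and the problem is nondegenerate, they are $(B,0)$-aligned with $y=x^*$ for some finite $B$.

*Proof.* In all parts, let $y$ minimize $F$. For (i), take $q^i=F-f_i$.

For the other parts, let $g_i=(F-f_i)-(F-f_i)(y)$, so that $\sum_ig_i=0$. The Gaussian space contains $u\,\Phi(y)$ for every polynomial $u$. This is [21] for $y=0$, and follows for general $y$ by translation.

For (ii), approximate $g_i/\Phi(y)$ uniformly by polynomials. This gives $\tilde q^i\in\mathcal H$ with $|\tilde q^i-g_i|\le\varepsilon/4$. Then $q=(I-J)\tilde q$ has zero sum and $|q^i-g_i|\le\varepsilon/2$. The left side of (1) is therefore at least $F(x)-F^*-\varepsilon$.

For (iii), write $g_i/\Phi(y)$ as its second-order Taylor polynomial at $y$ plus $\|x-y\|^2R_i(x)$, where $R_i$ is continuous on $\mathcal D$. Approximating $R_i$ by a polynomial within $\mu/4$ gives $\tilde q^i\in\mathcal H$ with $|\tilde q^i-g_i|\le\frac\mu4\|x-y\|^2$. With $q=(I-J)\tilde q$, the left side of (1) is at least $F(x)-F^*-\frac\mu2\|x-y\|^2$. Now use (2). ∎

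**Remark 2.6.** Suppose $f_i(x)=\int\ell(x,v)\,dQ_i(v)$, for a loss with $|\ell|\le1$ that is $1/h$-Lipschitz in $x$. Given a public distribution $Q$, one may use $K(x,x')=\int\ell(x,v)\ell(x',v)\,dQ(v)$. If $dQ_i/dQ\le R$ for all $i$, then $\|f_i\|_{\mathcal H}^2\le\int(dQ_i/dQ)^2dQ\le R$. So (i) holds with $B^2=R$, however non-convex the loss is.

### 2.1 Discrete-time finite-particle regime

Each node holds $M\ge1$ agents, drawn i.i.d. from a law $\rho_0$ on $\mathcal D$, and a consensus point $C$, initially arbitrary in $\mathcal D$. Fix $\lambda\in(0,1)$, $\sigma,\sigma_0\ge0$ and $\alpha\in(0,\infty]$.

**Local step.** A local step at node $i$ with correction $P\in\mathcal H$ first moves the agents:
$$X^\ell\leftarrow\Pi\Big(X^\ell-\lambda(X^\ell-Y)+\sigma(X^\ell-C)\odot\xi^\ell+\sigma_0\tilde\xi^\ell\Big),\qquad\ell=1,\dots,M.\tag{3}$$
Here $\xi^\ell,\tilde\xi^\ell$ are fresh independent standard Gaussian vectors, and $\Pi$ clips each coordinate to $[-1,1]$. Clipping and independent noise both occur as heuristics in [5]. The drift target $Y\in\mathcal D$ is any point available before the step, such as $C$ or an average of received consensus points.

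The node then sets $X^0=C$ and draws its new consensus point from $X^0,\dots,X^M$, with probabilities
$$\hat v^\ell\propto\exp\Big(-\alpha\big(\hat f_i(X^\ell,\omega^\ell)+P(X^\ell)\big)\Big).\tag{4}$$
For $\alpha=\infty$ it takes a best candidate. We draw an agent rather than form the weighted mean because the corrected objective may have distant near-minimizers.

When counting bits we use *rounding at scale $r$*. This means that $\Pi$ also rounds to the nearest point of a uniform grid on $\mathcal D$ of mesh at most $r/\sqrt d$. There is no rounding unless we say so.

**Exchange.** Suppose each $u^i$ is a convex combination of features of consensus points of node $i$. An exchange gives node $i$ the $i$-th component of a vector $\hat Lu\in\mathcal H^N$. We consider two exchanges.

*Neighbour exchange.* Nodes send their new consensus points to their neighbours, and $\hat Lu=Lu$ with $L=\frac12(I-W)$. The convex weights below are fixed in advance and need not be sent. We set $\gamma=\frac12(1-\gamma_2)$ and $\chi=0$.

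*Tree exchange.* Fix a breadth-first spanning tree, and number the nodes by their first visit in a depth-first traversal of it. Halve $\{1,\dots,N\}$ recursively. The intervals $\mathcal I=\mathcal I'\cup\mathcal I''$ with at least two elements form $\chi=\lceil\log_2N\rceil$ levels. For each of them put
$$\theta_{\mathcal I}=\mathbf 1_{\mathcal I'}/|\mathcal I'|-\mathbf 1_{\mathcal I''}/|\mathcal I''|.$$
Using a shared random seed, draw $x'_{\mathcal I,s}$ by choosing $i\in\mathcal I'$ uniformly and then a point according to the weights of $u^i$. Draw $x''_{\mathcal I,s}$ from $\mathcal I''$ in the same way. Repeat independently for $s=1,\dots,m$, and deliver these points to all nodes of $\mathcal I$. Then
$$\hat Lu=\frac1m\sum_{s=1}^m\sum_{\mathcal I}\frac{\theta_{\mathcal I}}{\|\theta_{\mathcal I}\|^2}\big(\Phi(x'_{\mathcal I,s})-\Phi(x''_{\mathcal I,s})\big).\tag{5}$$
For this exchange we set $L=I-J$ and $\gamma=1$.

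**The method.** Fix $\eta>0$ and integers $T,m,S\ge1$. In round $k=0,\dots,T-1$, node $i$ starts from its current consensus point $C^i_{k,0}$ and produces $C^i_{k,1},\dots,C^i_{k,m}$. Thus $C^i_{k+1,0}=C^i_{k,m}$. Define
$$A^i_{k,0}=\Phi(C^i_{k,0}),\qquad A^i_{k,t}=\frac1t\sum_{s=1}^t\Phi(C^i_{k,s})\quad(t\ge1).$$
Starting from $H_0=0$ and $Z_0=A_{0,0}$, the method is
$$\begin{cases}
P^i_{k,t}=H^i_k+\eta(\hat LZ_k)^i+2\eta\,(A^i_{k,t-1}-Z^i_k),&t=1,\dots,m,\\[2pt]
C^i_{k,t}=\text{the consensus point after }S\text{ further local steps with }P^i_{k,t},&t=1,\dots,m,\\[2pt]
H_{k+1}=H_k+\eta\,\hat LA_{k,m},\qquad Z_{k+1}=\frac1m\sum_{t=0}^{m-1}A_{k,t}.
\end{cases}\tag{6}$$
The variable $H^i_k$ is the multiplier, and $Z^i_k$ tracks the recent consensus points in feature space. The other two terms of $P^i_{k,t}$ compensate for the absence of communication within a round.

The vector $\hat LZ_k$ is computed once per round, and every exchange uses fresh randomness. The exchanges for $A_{k,m}$ and $Z_{k+1}$ take place together, so each round has one synchronization. The output is $\hat X=C^i_{k,t}$, where $i$, $k<T$ and $t\in\{1,\dots,m\}$ are chosen uniformly at random.

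**Lemma 2.7.** For both exchanges, $\gamma(I-J)\preceq L\preceq I-J$, the components of $\hat Lu$ sum to zero, and, conditionally on the past,
$$\mathbb E\,\hat Lu=Lu,\qquad\mathbb E\|\hat Lu-Lu\|^2=\mathbb E\|\hat Lu-Lu\|_{L^+}^2\le\chi N/m.\tag{7}$$
A tree exchange sends at most $8m\chi$ points over each link. It takes time $O((D_{\mathcal G}+m)\chi)$ if a link carries one point per time unit.

*Proof.* The neighbour case is immediate. In the tree case, the $N-1$ vectors $\theta_{\mathcal I}$ are orthogonal to each other and to $\mathbf 1$. Hence (5) has zero sum and mean $(I-J)u$. Since $\|\theta_{\mathcal I}\|^{-2}=|\mathcal I'||\mathcal I''|/|\mathcal I|\le|\mathcal I|/4$, each of the $m$ independent terms being averaged has squared norm at most $\sum_{\mathcal I}|\mathcal I|\le\chi N$. This proves (7).

The part of the traversal between the first visits to the endpoints of $\mathcal I$ covers a subtree containing $\mathcal I$. The traversal uses each edge twice, so an edge lies in at most two such subtrees per level. Send the $2m$ points of $\mathcal I$ to the top of its subtree and broadcast them from there. This puts at most $4m$ points on an edge, and takes time $O(D_{\mathcal G}+m)$ with pipelining. Sum over the levels. ∎

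#### 2.1.1 The multipliers

The next lemma shows that, on average, the corrections in (6) do almost as well as any fixed zero-sum family $q$. It holds however the consensus points are selected.

**Lemma 2.8.** Let $y\in\mathcal D$, and let $q\in\mathcal H^N$ have zero sum. Put $\varphi^i_{k,t}=\Phi(C^i_{k,t})-\Phi(y)$. Then
$$\mathbb E\sum_{k=0}^{T-1}\frac1m\sum_{t=1}^m\langle q-P_{k,t},\varphi_{k,t}\rangle\le\frac{\|q\|^2}{2\gamma\eta}+4\eta N+\frac{\eta\chi NT}m+\eta\sum_{k=0}^{T-1}\mathbb E\,\mathcal E_k,$$
where
$$\mathcal E_k=\frac1m\sum_{t=1}^m\frac1t\|\Phi(C_{k,t})-A_{k,t-1}\|^2\le\frac{4N(1+\log m)}m.$$

*Proof.* Fix $k$ and write $\varphi_t=\varphi_{k,t}$. Let $a_t$ and $z_k$ be $A_{k,t}$ and $Z_k$ with $\Phi(y)$ subtracted from every component. Put $g=a_m=\frac1m\sum_t\varphi_t$. Since $L\mathbf 1=0$, we can write
$$\hat LZ_k=Lz_k+\nu,\qquad\hat LA_{k,m}=Lg+\nu',$$
where $\nu,\nu'$ are the errors bounded in (7). The $k$-th summand in the statement equals
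$$\langle q-H_k,g\rangle-\eta\langle Lz_k,g\rangle-\eta\langle\nu,g\rangle-\frac{2\eta}m\sum_{t=1}^m\langle a_{t-1}-z_k,\varphi_t\rangle.\tag{8}$$

Let $V_k=\|q-H_k\|_{L^+}^2$. The vector $q-H_k$ has zero sum, and $L^+L=I-J$. Expanding $V_{k+1}$ and using (7) gives
$$\mathbb E\langle q-H_k,g\rangle\le\frac{\mathbb E[V_k-V_{k+1}]}{2\eta}+\frac\eta2\mathbb E\langle g,Lg\rangle+\frac{\eta\chi N}{2m}.\tag{9}$$
Since $0\preceq L\preceq I$,
$$\tfrac12\langle g,Lg\rangle-\langle Lz_k,g\rangle\le\tfrac12\langle g-z_k,L(g-z_k)\rangle\le\tfrac12\|g-z_k\|^2.\tag{10}$$
The vector $z_k$ is determined before $\nu$ is drawn, so $\mathbb E\langle\nu,z_k\rangle=0$. Young's inequality then gives
$$-\mathbb E\langle\nu,g\rangle=-\mathbb E\langle\nu,g-z_k\rangle\le\frac{\chi N}{2m}+\frac12\mathbb E\|g-z_k\|^2.\tag{11}$$

For the last term of (8), we use the identities
$$2\langle a_{t-1}-z_k,\varphi_t\rangle=\|a_{t-1}\|^2-\|z_k\|^2+\|\varphi_t-z_k\|^2-\|\varphi_t-a_{t-1}\|^2,$$
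$$\sum_{t=1}^m\|\varphi_t-z_k\|^2=m\|g-z_k\|^2+\sum_{t=1}^m\Big(1-\frac1t\Big)\|\varphi_t-a_{t-1}\|^2.$$
The second is the usual updating formula for an empirical variance. By convexity, $\frac1m\sum_t\|a_{t-1}\|^2\ge\|z_{k+1}\|^2$. Therefore
$$\frac2m\sum_{t=1}^m\langle a_{t-1}-z_k,\varphi_t\rangle\ge\|z_{k+1}\|^2-\|z_k\|^2+\|g-z_k\|^2-\mathcal E_k.\tag{12}$$

Insert (9)–(12) into (8). The terms $\|g-z_k\|^2$ cancel, and the expectation of (8) is at most
$$\mathbb E\Big[\frac{V_k-V_{k+1}}{2\eta}+\eta\big(\|z_k\|^2-\|z_{k+1}\|^2\big)+\frac{\eta\chi N}m+\eta\,\mathcal E_k\Big].$$
Sum over $k$, using $V_0\le\|q\|^2/\gamma$ and $\|z_0\|^2\le4N$. ∎

#### 2.1.2 The local swarms

Fix $y\in\mathcal D$ and $r\in(0,1]$. Define
$$\varpi(r)=\max_i\max_{x\in\mathcal D,\,\|x-y\|\le r}\big(f_i(x)-f_i(y)\big),\qquad D_f=\max_i\big(\max f_i-\min f_i\big),$$
$$\Lambda_k=\eta\big((k+1)\sqrt{1+\chi}+4\big),\qquad\tau=\frac{\log(M+1)}\alpha+2\sigma_f\sqrt{M+1}.$$
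While computing $C^i_{k,t}$, node $i$ generates $MS$ agent positions. Let $\beta_{k,t}$ be the maximum over $i$ of the probability that none of them is within distance $r$ of $y$.

**Lemma 2.9.** The average local error
$$\delta_{k,t}=\frac1N\sum_{i=1}^N\mathbb E\big[(f_i+P^i_{k,t})(C^i_{k,t})-(f_i+P^i_{k,t})(y)\big]$$
satisfies
$$\delta_{k,t}\le\varpi(r)+\frac{r\Lambda_k}h+\sqrt{\beta_{k,t}}\,(D_f+2\Lambda_k)+S\tau.\tag{13}$$

*Proof.* By (7), each exchange has $\mathbb E\|\hat Lu\|^2\le N(1+\chi)$. Minkowski's inequality in (6) then gives $\frac1N\mathbb E\|P_{k,t}\|^2\le\Lambda_k^2$.

Put $u=f_i+P^i_{k,t}-(f_i+P^i_{k,t})(y)$, and consider one local step. Let $\hat u^\ell$ be the noisy value of $u(X^\ell)$. The entropy of the weights (4) is at most $\log(M+1)$, so
$$\sum_\ell\hat v^\ell\hat u^\ell\le\min_\ell\hat u^\ell+\frac{\log(M+1)}\alpha.$$
Moreover, $\mathbb E\max_\ell|\hat u^\ell-u(X^\ell)|\le\sigma_f\sqrt{M+1}$. Hence the nonnegative excess $u(C_{\rm new})-\min_{0\le\ell\le M}u(X^\ell)$ has expectation at most $\tau$.

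The previous consensus point is always a candidate. Thus $u(C^i_{k,t})$ is at most the minimum of $u$ over all $MS$ positions, plus the $S$ excesses. This minimum is at most $\varpi(r)+r\|P^i_{k,t}\|_{\mathcal H}/h$ if some position is within $r$ of $y$. Otherwise it is at most $D_f+2\|P^i_{k,t}\|_{\mathcal H}$. Average over $i$ and apply the Cauchy–Schwarz inequality. ∎

On the box, the hitting probability can be bounded directly, so it need not be assumed.

**Lemma 2.10.**

(i) Let $\sigma_0>0$. With or without rounding at scale $r$,
$$\beta_{k,t}\le\exp\big(-MS(c_0r/\sqrt d)^d\big),\qquad c_0=\frac{e^{-9/(2\sigma_0^2)}}{\sqrt{2\pi(\sigma_0^2+4\sigma^2)}}.$$

(ii) Let $\sigma_0=0$ and $\sigma>0$, and let $\rho_0$ have full support in $\mathcal D$. For fixed $T,m,S,r$, we have $\max_{k,t}\beta_{k,t}\to0$ as $M\to\infty$.

*Proof.* Given the past, the arguments of $\Pi$ in (3) are independent Gaussian vectors, with means in $\mathcal D$ and independent coordinates. Let $\mathcal Q$ be the cube of side $r/\sqrt d$ centred at $y$. Every point of $\Pi(\mathcal Q)$ is within $r$ of $y$, even after rounding.

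In case (i), the coordinate variances lie in $[\sigma_0^2,\sigma_0^2+4\sigma^2]$. Each coordinate density is therefore at least $c_0$ on $[-2,2]$. So each argument falls in $\mathcal Q$ with conditional probability at least $(c_0r/\sqrt d)^d$, and the claim follows.

In case (ii), consider the $2^d$ corner cubes $\{x:s_jx_j\in[\frac12,1]\text{ for all }j\}$, where $s\in\{-1,1\}^d$. Whatever $C$ is, one of these cubes differs from $C$ by at least $\frac12$ in every coordinate. The agents in that cube have coordinate variances in $[\sigma^2/4,4\sigma^2]$. Hence there is $p=p(d,\sigma,r)>0$ such that each of them moves into any prescribed corner cube, or into $\Pi(\mathcal Q)$, with probability at least $p$. Decrease $p$ so that every corner cube has $\rho_0$-mass at least $p$.

Now apply Chebyshev's inequality inductively. With probability tending to one, after each local step $j=1,\dots,TmS$, each of these $2^d+1$ sets contains at least $(p/2)^{j+1}M$ agents of every node. ∎

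### 2.2 Convergence in expectation

**Lemma 2.11.** Let the objectives be $(B,\varepsilon)$-aligned, and define $\delta_{k,t}$ with the point $y$ from (1). Then
$$\mathbb EF(\hat X)-F^*\le2\varepsilon+\frac{B^2}{\gamma\eta T}+\frac{8\eta}T+\frac{(2\chi+8+8\log m)\,\eta}m+2\max_{k,t}\delta_{k,t}.$$

*Proof.* Apply (1) at $x=C^i_{k,t}$, and add and subtract $P^i_{k,t}$. The reproducing property gives
$$\frac1{2N}\sum_i\mathbb E\big[F(C^i_{k,t})-F^*\big]\le\varepsilon+\delta_{k,t}+\frac1N\mathbb E\langle q-P_{k,t},\varphi_{k,t}\rangle.\tag{14}$$
Average over $k$ and $t$, and use Lemma 2.8. ∎

We now state the main convergence result.

**Theorem 2.12.** Let the objectives be $(B,\varepsilon)$-aligned, with $B\ge\varepsilon>0$. Choose
$$\eta=\frac B{\sqrt\gamma},\qquad T=\Big\lceil\frac{9B}{\varepsilon\sqrt\gamma}\Big\rceil,\qquad m=\min\Big\{n\ge1:\frac{2\chi+8+8\log n}n\le\frac{\varepsilon\sqrt\gamma}B\Big\}.$$
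Suppose that one of the following holds:

(a) $\sigma_0>0$, and the product $MS$ is sufficiently large;

(b) $\sigma_0=0$, $\sigma>0$, $S=1$, $\rho_0$ has full support, and $M$ is sufficiently large.

Suppose also that $\alpha$ and $\sigma_f$ satisfy $S\tau\le\varepsilon/8$. Then
$$\mathbb EF(\hat X)-F^*\le5\varepsilon,$$
at the following communication cost.

(i) The neighbour exchange uses $O\big(B/(\varepsilon\sqrt{1-\gamma_2})\big)$ synchronizations, with messages of at most $m$ points.

(ii) On every connected network, the tree exchange uses $O(B/\varepsilon)$ synchronizations. The number of points per link and the communication time are, respectively,
$$O\Big(\frac{B^2}{\varepsilon^2}\log N\,\log\frac{NB}\varepsilon\Big)\qquad\text{and}\qquad O\Big(\Big(\frac{D_{\mathcal G}B}\varepsilon+\frac{B^2}{\varepsilon^2}\log\frac{NB}\varepsilon\Big)\log N\Big).$$

(iii) In case (a), suppose the $f_i$ are $\Lambda_f$-Lipschitz. Then the tree exchange with rounding achieves the same accuracy with
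$$O\Big(d\,\frac{B^2}{\varepsilon^2}\log^3\Big(d+N+\frac1h+\frac{B+\Lambda_f}\varepsilon\Big)\Big)$$
bits per link. The parameters then depend on the objectives only through $B$ and $\Lambda_f$.

For a Gaussian kernel, the alignment hypothesis holds with some finite $B$ for all continuous objectives and all $\varepsilon>0$.

*Proof.* With these parameters, Lemma 2.11 bounds the expected gap by $4\varepsilon+2\max\delta_{k,t}$. Choose $r\in(0,1]$ such that $\varpi(r)+r\Lambda_T/h\le\varepsilon/4$. By Lemma 2.10, the third term of (13) is at most $\varepsilon/8$ once $MS$, respectively $M$, is large enough. In case (a) it suffices that
$$MS\ge2\Big(\frac{\sqrt d}{c_0r}\Big)^d\log\frac{8(D_f+2\Lambda_T)}\varepsilon.\tag{15}$$
Hence $\delta_{k,t}\le\varepsilon/2$, which proves the accuracy bound.

We have $m=O\big(\frac B{\varepsilon\sqrt\gamma}(\chi+\log\frac{2B}{\varepsilon\sqrt\gamma})\big)$. Parts (i) and (ii) follow from the value of $T$ and Lemma 2.7.

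For (iii), we have $\varpi(r)\le\Lambda_fr$ and $D_f\le2\sqrt d\,\Lambda_f$. Take $r=\min\{1,\varepsilon/(4\Lambda_f+4\Lambda_T/h)\}$ and round at this scale. Each point then takes $O(d\log(2d/r))$ bits, and the claim follows from (ii).

The last statement is Lemma 2.5(ii). ∎

**Remark 2.13.** The number of synchronizations in (i) has the same dependence on accuracy and spectral gap as the optimal bound for nonsmooth *convex* problems [20]. Case (b) shows that the usual multiplicative CBO noise suffices when swarms are large. The condition on $\sigma_f$ is restrictive. For an unbiased oracle it can always be met by averaging repeated evaluations, which costs no communication.

### 2.3 Almost sure convergence

For nondegenerate problems, a constant step $\eta$ gives exact convergence. The admissible step depends on $F$ and the kernel, but not on the heterogeneity. As in [5], each node sends one point to each neighbour per round.

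**Theorem 2.14.** Let $K$ be Gaussian and let the problem be nondegenerate, with $\mu$ as in (2). Run (6) indefinitely with the neighbour exchange, any fixed $M\ge1$, and
$$m=1,\qquad\sigma_0>0,\qquad\alpha=\infty,\qquad\sigma_f=0,\qquad0<\eta\le\mu h^2/16.$$
Use $S_k=(k+1)^{3d+1}$ local steps in round $k$. Then
$$\sum_{k=0}^\infty\sum_{i=1}^N\mathbb E\big[F(C^i_{k,1})-F^*\big]<\infty.$$
In particular, $C^i_{k,1}\to x^*$ almost surely at every node $i$.

*Proof.* By Lemma 2.5(iii), the objectives are $(B,0)$-aligned with $y=x^*$. Lemmas 2.9 and 2.10(i) apply to each round separately. In round $k$, use them with $r_k=(k+1)^{-3}$.

Differentiability at $x^*$ gives $\varpi(r_k)\le c_1r_k$. Also $\tau=0$, $\Lambda_k=\eta(k+5)$ and $\beta_{k,1}\le e^{-c_2(k+1)}$. Here $c_1,c_2>0$ do not depend on $k$. The right sides of (13) therefore have a finite sum $\Delta$.

Let $R_T=\frac1N\sum_{k<T}\sum_i\mathbb E[F(C^i_{k,1})-F^*]$. By (2) and Assumption 2.3,
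$$\|\varphi^i_{k,1}\|_{\mathcal H}^2\le\frac{F(C^i_{k,1})-F^*}{\mu h^2}.$$
For $m=1$ we have $\mathcal E_k\le2\|\varphi_{k,1}\|^2+2\|\varphi_{k,0}\|^2$. Moreover $\varphi_{k+1,0}=\varphi_{k,1}$ and $\|\varphi_{0,0}\|^2\le4N$. Consequently
$$\frac1N\sum_{k<T}\mathbb E\,\mathcal E_k\le8+\frac{4R_T}{\mu h^2}.$$
Summing (14) and applying Lemma 2.8 gives
$$\frac{R_T}2\le\Delta+\frac{B^2}{2\gamma\eta}+12\eta+\frac{4\eta}{\mu h^2}R_T.$$
The last coefficient is at most $\frac14$, so $\sup_TR_T<\infty$. By (2), $\sum_k\|C^i_{k,1}-x^*\|^2$ is then almost surely finite. ∎

## 3 A lower bound on communication

We now allow each node complete knowledge of its objective, unlimited computation and shared randomness. Let $N$ be even, and fix a bisection of the network into two sets of $N/2$ nodes. Merging each half into one player gives a two-party protocol. Its cost is the worst-case number of bits exchanged. The output $\hat X\in\mathcal D$ is held by a designated node.

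We begin with a combinatorial problem on $R$ blocks. The first player holds $a\in\{1,\dots,n\}^R$. The second holds $b=(b_1,\dots,b_R)$, where $b_j\in\{0,1\}^n$. For $e\in\{0,1\}$, let $\nu^e$ be the uniform law on the pairs $(a_j,b_j)$ with $b_j(a_j)=e$.

Under $\mathbb P_0$, the blocks are independent with law $\nu^0$. The law $\mathbb P_j$ is the same, except that block $j$ has law $\nu^1$. The task is to find $j$.

**Lemma 3.1.** Let $R,n\ge2$. Suppose a deterministic protocol exchanges at most $\mathfrak c$ bits, and its transcript $\Gamma$ determines a guess $\hat\jmath$. Then
$$\frac1R\sum_{j=1}^R\mathbb P_j(\hat\jmath\ne j)\ge1-\frac1R-\frac{8(\mathfrak c/R+1)}{\log_2n}-2n^{-1/4}.$$

*Proof.* We first bound the information revealed about a typical block. Mutual information $\mathbb I$ is measured in bits under $\mathbb P_0$. Let $U_j=(a_{<j},b_{>j})$. Independence of the blocks gives
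$$\mathbb I(a_j;\Gamma\mid b_j,U_j)\le\mathbb I(a_j;\Gamma,b_{<j}\mid b_j,U_j)=\mathbb I(a_j;\Gamma\mid a_{<j},b).$$
By the chain rule, the right sides sum to $\mathbb I(a;\Gamma\mid b)\le\mathfrak c$. Symmetrically, $\sum_j\mathbb I(b_j;\Gamma\mid a_j,U_j)\le\mathfrak c$. Since $\mathbb I(a_j;b_j\mid U_j)\le1$,
$$I_j:=\mathbb I(a_j,b_j;\Gamma\mid U_j)\le\mathbb I(a_j;\Gamma\mid b_j,U_j)+\mathbb I(b_j;\Gamma\mid a_j,U_j)+1.$$
Therefore
$$\frac1R\sum_jI_j\le\frac{2\mathfrak c}R+1.\tag{16}$$

Next we record a discrepancy bound. The law $\nu^e$ has density $1+(-1)^{e+b_j(a_j)}$ with respect to the uniform law. For complex functions $u,v$ of modulus at most one, the Cauchy–Schwarz inequality and orthogonality give
$$\big|\mathbb E_{\nu^0}[u(a_j)v(b_j)]-\mathbb E_{\nu^1}[u(a_j)v(b_j)]\big|\le2\Big(\mathbb E\Big|\frac1n\sum_{l=1}^nu(l)(-1)^{b_j(l)}\Big|^2\Big)^{1/2}\le\frac2{\sqrt n}.\tag{17}$$
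In the middle expression, $b_j$ is uniform.

Fix $j$ and condition on $U_j$. The remaining inputs $a_{>j}$ and $b_{<j}$ are then independent of each other and of block $j$. Their conditional laws, and the law of $U_j$, are the same under $\mathbb P_0$ and $\mathbb P_j$. The inputs that produce a given transcript $w$ form a product set. Hence, under both laws,
$$p_w(a_j,b_j):=\mathbb P(\Gamma=w\mid a_j,b_j,U_j)=u_w(a_j)\,v_w(b_j)$$
for the same nonnegative functions $u_w,v_w$. Let $Q_w=\mathbb E_{\nu^0}p_w$ and $\kappa_w=n^{1/4}Q_w$.

Define $\psi(s)=\min\{s,1/s\}$ for $s>0$, and $\psi(0)=0$. The characteristic function of the Cauchy law gives
$$\psi(s)=\int_{\mathbb R}s^{\mathrm it}\,\frac{dt}{\pi(1+t^2)},\qquad\text{with the convention }0^{\mathrm it}=0.$$
If $Q_w>0$, it follows that $\psi(p_w/\kappa_w)$ is an average of products to which (17) applies. Also $\kappa_w\psi(p_w/\kappa_w)\le p_w$, with equality when $p_w\le\kappa_w$. Thus
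$$\mathbb E_{\nu^1}p_w\ge\kappa_w\,\mathbb E_{\nu^0}\psi(p_w/\kappa_w)-\frac{2\kappa_w}{\sqrt n}\ge\mathbb E_{\nu^0}\big[p_w1_{\{p_w\le\kappa_w\}}\big]-2n^{-1/4}Q_w.$$
The outer inequality is trivial if $Q_w=0$. Sum over the transcripts whose guess differs from $j$, and average over $U_j$. This yields
$$\mathbb P_j(\hat\jmath\ne j)\ge\mathbb P_0(\hat\jmath\ne j)-\mathbb P_0\big(p_\Gamma>n^{1/4}Q_\Gamma\big)-2n^{-1/4}.\tag{18}$$

Under $\mathbb P_0$, the variable $\log_2(p_\Gamma/Q_\Gamma)$ has mean $I_j$. Its negative part has mean at most $\max_{0<s\le1}s\log_2(1/s)<1$. By Markov's inequality,
$$\mathbb P_0\big(p_\Gamma>n^{1/4}Q_\Gamma\big)\le\frac{4(I_j+1)}{\log_2n}.$$
Average (18) over $j$, and use (16) together with $\sum_j\mathbb P_0(\hat\jmath=j)\le1$. ∎

**Theorem 3.2.** There are absolute constants $c,d_0>0$ with the following property. Let $K$ be Gaussian with $h=1$, let $N$ be even, and let
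$$d\ge d_0,\qquad230\le B/\varepsilon\le e^{d/64}.$$
Suppose a randomized protocol achieves $\mathbb EF(\hat X)-F^*\le5\varepsilon$ for all $(B,\varepsilon)$-aligned families of smooth, $160\varepsilon$-Lipschitz objectives. Then its cost across every bisection is at least $c\,dB^2/\varepsilon^2$ bits.

*Proof.* Put
$$\vartheta=80\varepsilon,\qquad R=\Big\lfloor\frac{B^2}{2\vartheta^2}\Big\rfloor,\qquad n=\lfloor e^{d/32}\rfloor,\qquad\zeta=e^{-d/16}.$$
Then $R\ge4$ and $Rn\le e^{d/16}$.

*The objectives.* By Hoeffding's inequality, a Hamming ball of radius $d/4$ contains at most a fraction $e^{-d/8}$ of $\{-1,1\}^d$. A greedy choice therefore gives $Rn$ vertices $z_{j,l}$ at mutual Euclidean distance at least $\sqrt d$.

For any $x\in\mathcal D$, all these vertices except a nearest one, $z(x)$, are at distance at least $\sqrt d/2$ from $x$. Hence
$$\sum_{z\ne z(x)}K(x,z)\le Rn\,e^{-d/8}\le\zeta.\tag{19}$$
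Given $(a,b)$, let $\mathcal S_1=\{z_{j,a_j}:j\le R\}$ and $\mathcal S_2=\{z_{j,l}:b_j(l)=1\}$. Give every node in half $e\in\{1,2\}$ the objective
$$g_e=-\vartheta\sum_{z\in\mathcal S_e}\Phi(z).$$
By (19), $\|\nabla g_e\|\le\vartheta(1+2\sqrt d\,\zeta)\le160\varepsilon$ for large $d$.

Under each $\mathbb P_j$, $j\ge1$, the sets $\mathcal S_1$ and $\mathcal S_2$ meet exactly in $y=z_{j,a_j}$. With $\Psi=\sum_{z\in\mathcal S_1\triangle\mathcal S_2}\Phi(z)$, we have
$$F=-\vartheta\,\Phi(y)-\tfrac\vartheta2\Psi.$$

*Alignment.* Let $\bar q=-g_1-\frac\vartheta2\Phi(y)$. Assign the correction $\bar q$ to the first half and $-\bar q$ to the second. By (19), $\|\bar q\|_{\mathcal H}^2\le\vartheta^2R(1+\zeta)\le B^2$. Direct calculation gives
$$g_1+\bar q-\tfrac12F=\tfrac\vartheta4\Psi,\qquad g_2-\bar q-\tfrac12F=-\vartheta\,\Phi(y)-\tfrac{3\vartheta}4\Psi.$$
We have $\Psi\ge0$, $\Psi(y)\le\zeta$, and $\Phi(y)+\Psi\le1+\zeta$ on $\mathcal D$. So $y$ minimizes both displayed functions, and also $F$, up to an error $\vartheta\zeta$. The left side of (1) is therefore at least $\frac12(F(x)-F^*)-\frac32\vartheta\zeta$. For large $d$ we have $\frac32\vartheta\zeta\le\varepsilon$, and the family is $(B,\varepsilon)$-aligned.

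*The reduction.* If $z(x)\ne y$, then (19) and $F^*\le-\vartheta$ give
$$F(x)-F^*\ge\tfrac\vartheta2-\vartheta\zeta\ge20\varepsilon.$$
By Markov's inequality, the block index of $z(\hat X)$ is wrong with probability at most $\frac14$. Fix the randomness of the protocol so that this remains true on average under $\frac1R\sum_j\mathbb P_j$.

Let $\mathfrak c$ be the cost of the protocol. On inputs outside the support of the laws $\mathbb P_j$, $j\ge1$, stop it after $\mathfrak c$ bits. Announcing the guessed block takes at most $R$ further bits. Lemma 3.1 now gives
$$\frac14\ge\frac34-\frac{8(\mathfrak c/R+2)}{\log_2n}-2n^{-1/4}.$$
For large $d$, this implies $\mathfrak c\ge R\big(\frac1{32}\log_2n-2\big)\ge c\,dB^2/\varepsilon^2$. ∎

**Remark 3.3.** A ring or path with an even number of nodes has a bisection with at most two links. On these networks, Theorems 2.12(iii) and 3.2 agree up to the logarithmic factor in (iii). The lower bound concerns the class of Definition 2.4. We do not claim the same bound for the smaller class of Lemma 2.5(i).

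## 4 Concluding Remarks

Consensus points carry enough information to minimize an average of different non-convex functions globally, provided the nodes use them to correct their objectives and solve the corrected problems accurately. For aligned objectives, the number of points that must be sent is controlled by the size of the corrections. In the setting of Theorem 3.2 and Remark 3.3, the resulting bit complexity is optimal up to logarithmic factors.

Several limitations remain. The local work (15) is exponential in $d$ and does not decrease with $N$. The multipliers are stored as growing lists of points. The constant $B$ depends on the choice of kernel and can be very large. We have not shown that the number of synchronizations is optimal, and we make no formal privacy claim.

## 5 AI Methodology

This paper, including its proofs, was produced by an AI system. No numerical experiments were carried out.

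## References

[1] J. Abernethy, S. Lahaie and M. Telgarsky. Rate of price discovery in iterative combinatorial auctions. *ACM Conference on Economics and Computation*, 2016. arXiv:1511.06017.

[2] D. Alistarh and J. H. Korhonen. Towards tight communication lower bounds for distributed optimisation. *NeurIPS*, 2021. arXiv:2010.08222.

[3] M.-F. Balcan, A. Blum, S. Fine and Y. Mansour. Distributed learning, communication complexity and privacy. *COLT*, 2012.

[4] B. Barak, M. Braverman, X. Chen and A. Rao. How to compress interactive communication. *SIAM J. Comput.* 42, 2013.

[5] S. Bellavia, M. Fornasier, G. Malaspina and T. Roith. Consensus of consensus: decentralized consensus-based optimization. arXiv:2611.27433, 2026.

[6] S. Bellavia and G. Malaspina. A discrete consensus-based global optimization method with noisy objective function. *J. Optim. Theory Appl.* 206, 2025.

[7] M. Braverman and O. Weinstein. A discrepancy lower bound for information complexity. *Algorithmica* 76, 2016.

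[8] J. A. Carrillo, N. García Trillos, S. Li and Y. Zhu. FedCBO: reaching group consensus in clustered federated learning through consensus-based optimization. *J. Mach. Learn. Res.* 25, 2024.

[9] J. A. Carrillo, S. Jin, L. Li and Y. Zhu. A consensus-based global optimization method for high dimensional machine learning problems. *ESAIM Control Optim. Calc. Var.* 27, 2021.

[10] A. Chambolle and T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vision* 40, 2011.

[11] M. Fornasier, H. Huang, J. Klemenc and G. Malaspina. From consensus-based optimization to evolution strategies: proof of global convergence. arXiv:2602.11677, 2026.

[12] M. Fornasier, T. Klock and K. Riedl. Consensus-based optimization methods converge globally. *SIAM J. Optim.* 34, 2024.

[13] S. Lahaie. A kernel method for market clearing. *IJCAI*, 2009.

[14] G. Lan, S. Lee and Y. Zhou. Communication-efficient algorithms for decentralized and stochastic optimization. *Math. Program.* 180, 2020.

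[15] G. Lan and Y. Zhou. Conditional gradient sliding for convex optimization. *SIAM J. Optim.* 26, 2016.

[16] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[17] N. Nisan and I. Segal. The communication requirements of efficient allocations and supporting prices. *J. Econom. Theory* 129, 2006.

[18] R. Pinnau, C. Totzeck, O. Tse and S. Martin. A consensus-based model for global optimization and its mean-field limit. *Math. Models Methods Appl. Sci.* 27, 2017.

[19] M. Pătraşcu. Unifying the landscape of cell-probe lower bounds. *SIAM J. Comput.* 40, 2011.

[20] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massoulié. Optimal algorithms for non-smooth distributed optimization in networks. *NeurIPS*, 2018.

[21] I. Steinwart, D. Hush and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inform. Theory* 52, 2006.

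[22] B. Swenson, S. Kar, H. V. Poor and J. M. F. Moura. Annealing for distributed global optimization. *IEEE Conference on Decision and Control*, 2019.
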